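\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Positive-Rate Keyless Covert Communication Implies Secrecy Over Noisy Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that covert communication at a positive rate without a key forces secrecy. The setting is a finite-dimensional quantum multiple-access channel (MAC) with a helper, in which the channel to the receiver is a degraded version of an erasure channel with positive erasure probability. The warden's channel is arbitrary, and codewords may be mixed and entangled across channel uses. Any such code of length $n$ and vanishing error probability $\epsilon$ can be silenced in some positions so that it remains reliable and covert, and each transmitter of positive rate conveys $\Omega(\sqrt{n\log(1/\epsilon)})$ secret nats. Hence zero private capacity implies zero keyless covert capacity. For one transmitter and a classical-quantum channel with full-rank outputs, we determine the keyless covert capacity as a regularized formula, with no assumption that the receiver has an advantage. It is positive exactly when a positive rate can be both covert and secret. For classical channels with positive transition probabilities the formula is single-letter, and the key length at which it changes is of order $\sqrt n$. An example shows that the equivalence of rates does not extend to MACs.
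\end{abstract}

\section{Introduction}
A covert code must deliver a message while leaving a warden unable to tell that anything was sent. Over most classical and classical-quantum channels this limits the message to $O(\sqrt n)$ bits in $n$ channel uses \cite{Bash13,Che13,Bloch16,Wang16,Bullock}. Positive rates become possible when useful inputs can reproduce the warden's innocent observation \cite{Wang16}. ZivariFard, Chou, and Wang \cite{ZCW} showed how a helper who knows the messages can arrange this over a quantum multiple-access channel (MAC), without any secret key. Later work treats general message sets, with a converse for deterministic encoders over classical-quantum MACs \cite{ZW26}, and further conditions for positive rates \cite{ZWA26}.

Without a key, the message itself must supply the randomness that hides the codebook. The region in \cite[Theorem~2]{ZCW} therefore requires the receiver to have a \emph{strict} advantage over the warden in mutual information. An advantage of this kind is also what makes secret communication possible \cite{Devetak05,CWY04}, and it allows covertness and secrecy to be obtained together \cite{HouKramer,Bloch16}. The definition of covertness, however, does not ask for secrecy. The warden may recover the whole message, provided that it cannot tell this message from one it would have decoded out of innocent noise. Can one communicate covertly, without a key, where nothing can be kept secret?

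The usual converse does not answer this question. Fano's inequality loses $o(n)$ nats, so it only shows that the receiver is \emph{at least as good} as the warden. The strict and the weak conditions can give rates that differ by the entire Shannon capacity. This happens for identical channels, and also for channels that are quite different (see the example after Theorem~\ref{thm:dmc}).

In this paper, we answer the question at positive rates whenever the receiver's channel is noisy in the sense of Definition~\ref{def:noisy}. Every keyless covert code of positive rate over such a quantum MAC with a helper can be turned into one that also carries a secret (Theorem~\ref{thm:main}). Nothing is assumed about the warden or about the structure of the codewords. Consequently, the keyless covert capacity region is trivial whenever the private capacity is zero.

For a single transmitter and a classical-quantum channel with full-rank outputs, we use this result to close the gap between the strict and the weak conditions: the strict one gives the capacity, for arbitrary stochastic encoders (Theorem~\ref{thm:cq}). For classical channels the formula is single-letter. It is unchanged by a key of $O(\sqrt n)$ nats, while any sublinear key of $\omega(\sqrt n)$ nats replaces the strict condition by the weak one (Theorem~\ref{thm:dmc}). MACs behave differently. We exhibit one with a positive keyless covert rate for which the region of \cite{ZCW} is empty, even when applied to blocks of any length (Proposition~\ref{prop:mac}). We do not determine the capacity region of a general MAC.

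The proof of Theorem~\ref{thm:main} silences each position with a probability $p$ slightly larger than $n^{-1/2}$. The receiver tolerates this, because the number of letters that its own channel destroys already fluctuates by $\sqrt n$. The warden, whose observation is close to a product state, loses a fraction of order $p$ of its information. This follows from hypercontractivity \cite{Bonami,TPK14}, and privacy amplification \cite{Renner} then extracts the secret. The proof of Theorem~\ref{thm:cq} also uses the Lipschitz property of log-likelihoods of noisy outputs \cite{PW16}, in the quantum form of \cite{DMTL21}.

For a warden whose classical channel is identical to the receiver's, the question is related to the anti-concentration of the information density in Talagrand's convolution conjecture, which was recently settled \cite{Chen25,LGF26,Shap26,Marsh26}. Those dimension-free bounds concern the output of a single classical channel, and we do not use them.

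\textit{Notation:} Logarithms are natural, $[n]\triangleq\{1,\dots,n\}$, and all alphabets and Hilbert spaces are finite. We write $\|\cdot\|_r$ for the Schatten norms, $\bbI$ for the identity, $H$ for the entropy, $\bbD$ for the relative entropy, and $d_H$ for the Hamming distance. The uniform state of a classical register $S$ is $\pi_S$. Inverses are taken on the support.

\section{Problem Statement}
\subsection{Finite-Blocklength Regime}
Let $\calN_{A_1A_2A_3\to BE}$ be a quantum channel, with marginals $\calN_B$ to the receiver and $\calN_E$ to the warden. Transmitter $3$ is the helper. An idle Transmitter $t$ sends an innocent state $\phi_t$, which may be mixed. Define
\begin{align}
\rho_0\triangleq\calN_E(\phi_1\otimes\phi_2\otimes\phi_3),\qquad \gamma\triangleq\rho_0^{\otimes n}.
\end{align}
We use the model of \cite{ZCW}, with an optional key.

\begin{definition}\label{def:code}
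An $(n,k_1,k_2,k_0)$ code consists of:
\begin{itemize}
\item independent uniform messages $M_1,M_2$ and a key $K$, taking $e^{k_1}$, $e^{k_2}$, and $e^{k_0}$ values, where $K$ is known to everyone except the warden;
\item for $t\in[2]$, an arbitrary state on $A_t^n$ that depends on $(M_t,K)$;
\item an arbitrary state on $A_3^n$ that depends on $(M_1,M_2,K)$;
\item for each value of $K$, a measurement on $B^n$ that outputs $(\hat M_1,\hat M_2)$.
\end{itemize}
The code is keyless if $k_0=0$. It is $\epsilon$-reliable if $\bbP\{(\hat M_1,\hat M_2)\ne(M_1,M_2)\}\le\epsilon$. It is $\delta$-covert if the warden's average state $\tau$ satisfies $\|\tau-\gamma\|_1\le\delta$.
\end{definition}

\begin{definition}
A function $S$ of the messages, with values in a set of size $L$, is a $\mu$-secret of $\log L$ nats if
\begin{align}
\|\rho_{SKE^n}-\pi_S\otimes\rho_{KE^n}\|_1\le\mu.\label{eq:secret}
\end{align}
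\end{definition}
Thus $S$ must stay hidden even if the key is handed to the warden.

\begin{definition}\label{def:noisy}
For $\alpha\in(0,1)$, the channel $\calN$ is $\alpha$-noisy if, for some channel $\calN'$ and some state $\xi$,
\begin{align}
\calN_B(\cdot)=(1-\alpha)\calN'(\cdot)+\alpha\Tr[\cdot]\,\xi.\label{eq:noisy}
\end{align}
It is noisy if it is $\alpha$-noisy for some $\alpha$.
\end{definition}
This is Doeblin's condition, and it says that $\calN_B$ is a degraded erasure channel. It holds whenever the Choi matrix of $\calN_B$ is positive definite. For a classical channel it holds whenever some output letter can be reached from every input.

To \emph{silence} a code on a public set $T\subseteq[n]$, each transmitter discards its systems in $T$ and sends its innocent state there. The receiver replaces its outputs in $T$ by $\xi$ and applies the original decoder. The message sets are unchanged. The warden's state becomes $\Tr_T[\tau]\otimes\rho_0^{\otimes T}$, so a $\delta$-covert code remains $\delta$-covert.

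\subsection{Asymptotic Regime}
\begin{definition}
A pair $(R_1,R_2)$ is achievable with key length $k_0(n)$ if there are $\epsilon_n$-reliable and $\delta_n$-covert $(n,k_1,k_2,k_0(n))$ codes with $\epsilon_n,\delta_n\to0$ and $\liminf_n k_t/n\ge R_t$ for $t\in[2]$. These codes have secret rate $R_s$ if they carry $o(1)$-secrets of at least $nR_s-o(n)$ nats.
\end{definition}

The private capacity of $\calN$ is that of the wiretap channel with the single input $A_1A_2A_3$ and no covertness constraint. By \cite{Devetak05,CWY04}, it is zero if and only if
\begin{align}
I(U;B^n)\le I(U;E^n)\label{eq:zeroP}
\end{align}
for every $n$ and every ensemble of $n$-letter input states with classical label $U$.

For a single transmitter, $A_2$ and $A_3$ are trivial, and the covert capacity is the supremum of the achievable $R_1$. A \emph{full-rank classical-quantum channel} maps a letter $x\in\calX$ to a state whose marginals satisfy
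\begin{align}
\rho_{B|x}\succeq\beta\bbI,\qquad\rho_{E|x}\succeq\beta\bbI\label{eq:fullrank}
\end{align}
for some $\beta\in(0,1)$. Its innocent input is a letter or a distribution on $\calX$, and its encoders are arbitrary stochastic maps into $\calX^n$. An \emph{ensemble} for this channel is a pair of random variables $(U,X^n)$. It is \emph{innocent} if the warden's average state is exactly $\rho_0^{\otimes n}$.

\section{Main Results}
\subsection{Finite-Blocklength Results}
Let $d$ be the rank of $\rho_0$, let $\lambda$ be its smallest nonzero eigenvalue, and define
\begin{align}
\Lambda\triangleq\frac{4d^2}{\sqrt\lambda},\qquad c\triangleq\frac{\sqrt{\alpha/8}}{\log\Lambda}.\label{eq:const}
\end{align}

\begin{theorem}[Covertness Implies Secrecy]\label{thm:main}
Let $\calN$ be $\alpha$-noisy. Consider an $\epsilon$-reliable and $\delta$-covert $(n,k_1,k_2,k_0)$ code with $k_1+k_2>0$ and $\epsilon\in(0,1)$. For $\eta\in(0,1]$ and $t\in[2]$, let
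\begin{align}
g\triangleq c\sqrt{\frac{\log(1/\epsilon)}{n}},\qquad L_t\triangleq\max\left\{1,\left\lfloor\eta\,e^{gk_t-k_0}\right\rfloor\right\}.\label{eq:Lt}
\end{align}
Then there are a set $T\subseteq[n]$ and functions $h_t$ with values in $[L_t]$ such that the code silenced on $T$ is $3\epsilon^{1/4}$-reliable and $\delta$-covert, and $\big(h_1(M_1),h_2(M_2)\big)$ is a $6(\sqrt\delta+\sqrt\eta)$-secret.
\end{theorem}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. The proof uses only the joint input state, so it also applies when the transmitters share randomness or entanglement.

\begin{corollary}[Channels without Secrecy]\label{cor:key}
If $\calN$ is $\alpha$-noisy and has zero private capacity, then every $\epsilon$-reliable and $\delta$-covert code with $0<\epsilon,\delta\le10^{-4}$ satisfies
\begin{align}
k_0\ge c\,\max\{k_1,k_2\}\sqrt{\frac{\log(1/\epsilon)}{n}}-14.\label{eq:keybound}
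\end{align}
In particular, keyless codes with $\epsilon_n,\delta_n\to0$ carry only $o(\sqrt n)$ nats.
\end{corollary}
At positive rates the order of \eqref{eq:keybound} is attained (Section~\ref{sec:dmc}). Some noise assumption is necessary. If both the receiver and the warden see an input bit perfectly and the innocent bit is uniform, then uncoded transmission is keyless, covert, and free of errors, yet nothing is secret.

\subsection{Asymptotic Results}
\begin{corollary}\label{cor:asym}
Let $\calN$ be $\alpha$-noisy, and let $(R_1,R_2)$ be achievable with $k_0=O(\sqrt n)$. Then it is achievable, with the same key length, by codes that carry an $o(1)$-secret $\big(h_1(M_1),h_2(M_2)\big)$ in which $h_t(M_t)$ has $\omega(\sqrt n)$ nats whenever $R_t>0$. If the original codes have $\epsilon_n\le e^{-an}$ for some $a>0$, the new codes have secret rate $c\sqrt a\,(R_1+R_2)$.
\end{corollary}
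Corollaries~\ref{cor:key} and \ref{cor:asym} are proved in Section~\ref{sec:cors}.

\begin{theorem}[Classical-Quantum Channels]\label{thm:cq}
For a single transmitter and a full-rank classical-quantum channel, the covert capacity without a key, or with any key length $k_0=O(\sqrt n)$, is
\begin{align}
C_>\triangleq\sup\left\{\tfrac1nI(U;B^n):\ n\ge1,\ (U,X^n)\text{ innocent},\ I(U;B^n)>I(U;E^n)\right\},\label{eq:Cstrict}
\end{align}
where $\sup\emptyset=0$. Moreover, $C_>$ is positive if and only if there are keyless, reliable, and covert codes with a positive secret rate.
\end{theorem}
Theorem~\ref{thm:cq} is proved in Section~\ref{sec:cq}.

\begin{theorem}[Classical Channels]\label{thm:dmc}
Consider a single transmitter and a classical channel whose marginals $W_{Y|X}$ to the receiver and $W_{Z|X}$ to the warden have positive entries. Let $Q_0$ be the innocent distribution of $Z$. The covert capacity is
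\begin{subequations}
\begin{align}
&\sup\{I(V;Y):P_Z=Q_0,\ I(V;Y)>I(V;Z)\}&&\text{if }k_0=O(\sqrt n),\label{eq:dmc1}\\
&\max\{I(V;Y):P_Z=Q_0,\ I(V;Y)\ge I(V;Z)\}&&\text{if }k_0=\omega(\sqrt n)\text{ and }k_0=o(n),\label{eq:dmc2}
\end{align}
\end{subequations}
where $V-X-(Y,Z)$ is a Markov chain, $V$ takes at most $|\calX|+1$ values, and $\sup\emptyset=0$.
\end{theorem}
Theorem~\ref{thm:dmc} is proved in Section~\ref{sec:dmc}.

As an example, let $W_{Z|X}$ be a binary symmetric channel with crossover probability in $(0,\frac12)$, and let the innocent input be uniform. Let $W_{Y|X}$ be any binary-input symmetric channel with positive entries and the same capacity. Then $W_{Y|X}$ is more capable than $W_{Z|X}$, that is, $I(X;Y)\ge I(X;Z)$ for every input distribution \cite{GNSW13}. The constraint $P_Z=Q_0$ forces $X$ to be uniform, so
\[
I(V;Y)-I(V;Z)=I(X;Z|V)-I(X;Y|V)\le0,
\]
with equality for $V=X$. The keyless covert capacity is therefore zero, although a key of $\sqrt n\log n$ nats achieves the full Shannon capacity.

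\begin{proposition}[MACs Are Different]\label{prop:mac}
There is a classical MAC with positive transition probabilities and a trivial helper input for which:
\begin{itemize}
\item a positive covert rate is achievable without a key;
\item all keyless, reliable, and covert codes have secret rate zero;
\item at every blocklength, independent inputs that induce exactly $\rho_0^{\otimes n}$ satisfy \eqref{eq:zeroP} for every label $U$.
\end{itemize}
\end{proposition}
Proposition~\ref{prop:mac} is proved in Section~\ref{sec:mac}. It shows that the $\omega(\sqrt n)$ secret nats of Corollary~\ref{cor:asym} cannot in general be improved to a positive rate.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\subsection{Random Silencing and Hashing}
Put each position into $T$ independently with probability
\begin{align}
p\triangleq\sqrt{\frac{\alpha\log(1/\epsilon)}{2n}},\qquad\text{so that}\qquad g=\frac{p}{2\log\Lambda}.\label{eq:p}
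\end{align}
This is a valid probability. By \eqref{eq:noisy}, all $n$ outputs are replaced by $\xi$ with probability $\alpha^n$, so $\epsilon\ge\alpha^n/2$ and $p^2\le(e^{-1}+\log2)/2<1$. Choose all the values $h_t(m_t)$ uniformly in $[L_t]$, independently of each other and of $T$.

\subsection{Error Probability Analysis}
For $F\subseteq[n]$, let $e(F)\in[0,1]$ be the error probability of the original code when the outputs in $F$ are $\xi$ and $\calN'$ acts on the other positions. Let $P_a$ be the law of a set that contains each position independently with probability $a$. Expanding \eqref{eq:noisy} gives $\sum_FP_\alpha(F)e(F)\le\epsilon$. Averaged over $T$, silencing changes $\alpha$ to $\alpha'\triangleq\alpha+p(1-\alpha)$. The error probability $P_e(T)$ of the silenced code therefore satisfies
\begin{align}
\bbE_TP_e(T)=\sum_FP_{\alpha'}(F)e(F)
&\overset{(a)}\le\sqrt\epsilon\left(\sum_F\frac{P_{\alpha'}(F)^2}{P_\alpha(F)}\right)^{1/2}\nonumber\\
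&=\sqrt\epsilon\left(1+\frac{p^2(1-\alpha)}{\alpha}\right)^{n/2}
\overset{(b)}\le\epsilon^{1/4},\label{eq:error}
\end{align}
where
\begin{itemize}
\item[$(a)$] follows from the Cauchy--Schwarz inequality and $e(F)^2\le e(F)$;
\item[$(b)$] follows from $1+x\le e^x$ and \eqref{eq:p}.
\end{itemize}

\subsection{Decomposing the Innocent State}
Let $j=(m_1,m_2,\kappa)$ range over the $J\triangleq e^{k_1+k_2+k_0}$ values of $(M_1,M_2,K)$. Let $\nu_j$ be the warden's state given $j$ in the original code, divided by $J$, so that $\sum_j\nu_j=\tau$.

The fidelity $\|\sqrt\tau\sqrt\gamma\|_1$ is at least $1-\delta/2$. By Uhlmann's theorem, $\gamma$ has an extension with the same fidelity to $\sum_j|j\rangle\langle j|\otimes\nu_j$, and dephasing the register $j$ does not decrease this fidelity. By the Fuchs--van de Graaf inequality \cite{Wilde}, there are thus $\gamma_j\succeq0$ with
\[
\sum_j\gamma_j=\gamma,\qquad\sum_j\|\nu_j-\gamma_j\|_1\le2\sqrt\delta.
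\]
Obtain $\sigma_j$ from $\gamma_j$ by scaling it down to trace $1/J$ if its trace is larger. The total trace removed is $\frac12\sum_j|\Tr\gamma_j-1/J|\le\sqrt\delta$. Hence
\begin{align}
\sigma_j\succeq0,\qquad\sum_j\sigma_j\preceq\gamma,\qquad\Tr\sigma_j\le\frac1J,\qquad\sum_j\|\nu_j-\sigma_j\|_1\le3\sqrt\delta.\label{eq:sigma}
\end{align}

\subsection{Secrecy Analysis}
For a Hermitian operator $G$ on the support of $\gamma$, define the quadratic form
\begin{align}
Q_T(G)\triangleq\left\|\gamma_{T^c}^{-1/4}\,\Tr_T[G]\,\gamma_{T^c}^{-1/4}\right\|_2^2,\qquad\gamma_{T^c}\triangleq\Tr_T[\gamma].
\end{align}
H\"older's inequality with exponents $(4,2,4)$ gives
\begin{align}
\|\Tr_T[G]\|_1\le\sqrt{Q_T(G)}.\label{eq:holder}
\end{align}
The following lemma measures what the warden loses.

\begin{lemma}\label{lem:erase}
Let $0\preceq G\preceq\gamma$, and let $T$ contain each position independently with probability $p\in[0,1]$. Then
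\begin{align}
\bbE_TQ_T(G)\le(\Tr G)^{1+\frac{p}{2\log\Lambda}}.
\end{align}
\end{lemma}
Lemma~\ref{lem:erase} is proved in Section~\ref{sec:erase}.

Define $\sigma^{(1)}_{m_1\kappa}\triangleq\sum_{m_2}\sigma_j$ and $\sigma^{(2)}_{m_2\kappa}\triangleq\sum_{m_1}\sigma_j$. By \eqref{eq:sigma}, each $\sigma^{(t)}_{m_t\kappa}$ is at most $\gamma$ and has trace at most $e^{-k_t}$, and these traces sum to at most one. The same holds for the $\sigma_j$, with $k_1+k_2$ in place of $k_t$. Lemma~\ref{lem:erase} gives
\begin{align}
\sum_{m_t,\kappa}\bbE_TQ_T\big(\sigma^{(t)}_{m_t\kappa}\big)\le e^{-gk_t},\qquad
\sum_j\bbE_TQ_T(\sigma_j)\le e^{-g(k_1+k_2)}.\label{eq:collision}
\end{align}

We now apply the second-moment argument of privacy amplification \cite{Renner} to both messages. For $s=(s_1,s_2)$, let
\[
G_{s\kappa}\triangleq\sum_{m_1,m_2}\left(\mathbf 1\{h_1(m_1)=s_1,\ h_2(m_2)=s_2\}-\frac1{L_1L_2}\right)\sigma_{m_1m_2\kappa}.
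\]
The silenced positions give the warden a fixed state. Also, for each $(m_1,m_2)$, the absolute values of the coefficients above sum over $s$ to at most two. By \eqref{eq:sigma}, the left side of \eqref{eq:secret} is therefore at most
\begin{align}
6\sqrt\delta+\Gamma,\qquad\Gamma\triangleq\sum_{s,\kappa}\|\Tr_T[G_{s\kappa}]\|_1.\label{eq:leak}
\end{align}
Fix $s$ and write $\mathbf 1\{h_t(m_t)=s_t\}=1/L_t+\zeta_t(m_t)$. The $\zeta_t(m_t)$ are independent, with mean zero and variance $(L_t-1)/L_t^2$, and
\begin{align}
G_{s\kappa}=\frac1{L_2}\sum_{m_1}\zeta_1(m_1)\sigma^{(1)}_{m_1\kappa}
+\frac1{L_1}\sum_{m_2}\zeta_2(m_2)\sigma^{(2)}_{m_2\kappa}
+\sum_{m_1,m_2}\zeta_1(m_1)\zeta_2(m_2)\sigma_{m_1m_2\kappa}.\label{eq:expand}
\end{align}
We have
\begin{align}
(\bbE\Gamma)^2&\overset{(a)}\le L_1L_2e^{k_0}\sum_{s,\kappa}\bbE Q_T(G_{s\kappa})\nonumber\\
&\overset{(b)}\le e^{k_0}\left[(L_1-1)e^{-gk_1}+(L_2-1)e^{-gk_2}+(L_1-1)(L_2-1)e^{-g(k_1+k_2)}\right]\nonumber\\
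&\overset{(c)}\le3\eta,\label{eq:hash}
\end{align}
where
\begin{itemize}
\item[$(a)$] follows from \eqref{eq:holder} and the Cauchy--Schwarz inequality;
\item[$(b)$] follows from \eqref{eq:collision}, since the random coefficients in \eqref{eq:expand} have mean zero and are pairwise uncorrelated;
\item[$(c)$] follows from $L_t-1\le\eta e^{gk_t-k_0}$ and $\eta\le1$.
\end{itemize}
By \eqref{eq:error}, \eqref{eq:hash}, and Markov's inequality, some realization of $(T,h_1,h_2)$ has both $P_e(T)\le3\epsilon^{1/4}$ and $\Gamma\le3\sqrt{3\eta}\le6\sqrt\eta$. With \eqref{eq:leak}, this proves Theorem~\ref{thm:main}.

\section{Proof of Lemma~\ref{lem:erase}}\label{sec:erase}
Restrict each site to the support of $\rho_0$. For Hermitian $f$ and $u$, define
\[
\langle f,u\rangle\triangleq\Tr[\gamma^{1/2}f\gamma^{1/2}u],\qquad
\|f\|_{r,\gamma}\triangleq\big\|\gamma^{\frac1{2r}}f\gamma^{\frac1{2r}}\big\|_r.
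\]
On one site, choose a Hermitian orthonormal basis $\chi_0=\bbI,\chi_1,\dots,\chi_{d^2-1}$. For $b\ge1$ we have $\Tr[\rho_0\chi_b]=0$ and
\begin{align}
\|\rho_0^{1/8}\chi_b\rho_0^{1/8}\|_4\le\lambda^{-1/4}\|\rho_0^{1/4}\chi_b\rho_0^{1/4}\|_2=\lambda^{-1/4}.\label{eq:chi}
\end{align}
The tensor products $\chi_{\mathbf b}$ form an orthonormal basis on $n$ sites. Write $f=\sum_{\mathbf b}\hat f(\mathbf b)\chi_{\mathbf b}$, and let $|\mathbf b|$ be the number of nonzero entries of $\mathbf b$.

We first show that
\begin{align}
\|f\|_{4,\gamma}^2\le\sum_{\mathbf b}\Lambda^{|\mathbf b|}\hat f(\mathbf b)^2.\label{eq:24}
\end{align}
This is a noncommutative form of Bonami's inequality \cite{Bonami}, essentially contained in the proof of \cite[Theorem~9]{TPK14}. We give a short induction on $n$, the case $n=0$ being trivial. Split off the last site as $f=\sum_bf_b\otimes\chi_b$, and write $\gamma^{1/8}f\gamma^{1/8}=F_0+F_1$, where $F_0$ is the term with $b=0$. The last tensor factor of $F_0$ is $\rho_0^{1/4}$, so $\Tr[\rho_0\chi_b]=0$ gives $\Tr[F_0^3F_1]=0$. With $x=\|F_0\|_4$ and $y=\|F_1\|_4$, H\"older's inequality yields
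\[
\Tr[(F_0+F_1)^4]\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2.
\]
With the norms of the $f_b$ taken on $n-1$ sites, $x=\|f_0\|_{4,\gamma}$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $4y^2\le\Lambda\sum_{b\ge1}\|f_b\|_{4,\gamma}^2$. The induction hypothesis now gives \eqref{eq:24}.

Next, let $f\triangleq\gamma^{-1/2}G\gamma^{-1/2}$ and $q\triangleq\Tr G$, so that $0\preceq f\preceq\bbI$. The Araki--Lieb--Thirring inequality \cite{Araki} states that $\Tr[(YXY)^r]\le\Tr[Y^rX^rY^r]$ for $X,Y\succeq0$ and $r\ge1$. It gives
\begin{align}
\|f\|_{r,\gamma}^r\le\Tr[\gamma f^r]\le q.\label{eq:alt}
\end{align}
In particular, $\sum_{\mathbf b}\hat f(\mathbf b)^2\le q$. Let $u\triangleq\sum_{\mathbf b}\Lambda^{-|\mathbf b|}\hat f(\mathbf b)\chi_{\mathbf b}$ and $w\triangleq\sum_{\mathbf b}\Lambda^{-|\mathbf b|}\hat f(\mathbf b)^2$. By H\"older's inequality, \eqref{eq:alt}, and \eqref{eq:24},
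\[
w=\langle f,u\rangle\le\|f\|_{4/3,\gamma}\|u\|_{4,\gamma}\le q^{3/4}\sqrt w,
\]
so $w\le q^{3/2}$. Finally, with $\theta\triangleq p/\log\Lambda\in[0,1]$,
\begin{align}
\bbE_TQ_T(G)\overset{(a)}=\sum_{\mathbf b}(1-p)^{|\mathbf b|}\hat f(\mathbf b)^2
\le\sum_{\mathbf b}\Lambda^{-\theta|\mathbf b|}\hat f(\mathbf b)^2
\overset{(b)}\le w^\theta q^{1-\theta}\le q^{1+\theta/2},
\end{align}
where
\begin{itemize}
\item[$(a)$] follows since tracing out $T$ from $G=\gamma^{1/2}f\gamma^{1/2}$ removes exactly the terms with $b_i\ne0$ for some $i\in T$, and $Q_T(G)$ is the sum of the remaining $\hat f(\mathbf b)^2$;
\item[$(b)$] follows from H\"older's inequality for sums.
\end{itemize}

\section{Proof of Corollaries~\ref{cor:key} and \ref{cor:asym}}\label{sec:cors}
Suppose that $S$ takes values in a set of size $L$ and can be decoded from $(K,B^n)$ with error probability at most $\epsilon'$. Suppose also that $\|\rho_{SKE^n}-\pi_S\otimes\rho'_{KE^n}\|_1\le\mu$ for some state $\rho'$. Fano's inequality gives $H(S|KB^n)\le\epsilon'\log L+\log2$. The continuity bound of \cite[Lemma~2]{Winter16} gives $H(S|KE^n)\ge(1-\mu)\log L-2\log2$. Therefore
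\begin{align}
I(S;B^n|K)-I(S;E^n|K)\ge(1-\epsilon'-\mu)\log L-3\log2.\label{eq:adv}
\end{align}
Also, by \eqref{eq:Lt},
\begin{align}
\log L_t\ge gk_t-k_0-\log(2/\eta).\label{eq:Llow}
\end{align}

Corollary~\ref{cor:key} is trivial if $k_1=k_2=0$. Otherwise, apply Theorem~\ref{thm:main} with $\eta=10^{-4}$, so that $\epsilon'\le0.3$ and $\mu\le0.12$. By \eqref{eq:zeroP}, applied for each value of $K$, the left side of \eqref{eq:adv} is at most zero. Hence $\log(L_1L_2)\le3\log2/0.58<4$. Now \eqref{eq:Llow} gives $gk_t-k_0\le4+\log(2\cdot10^4)<14$.

For Corollary~\ref{cor:asym}, apply Theorem~\ref{thm:main} with $\eta=e^{-\sqrt n}$. By \eqref{eq:Llow},
\[
\log L_t\ge c\,(R_t-o(1))\sqrt{n\log(1/\epsilon_n)}-O(\sqrt n),
\]
which gives both claims.

\section{Proof of Theorem~\ref{thm:cq}}\label{sec:cq}
Theorem~\ref{thm:main} gives the receiver an advantage of $\omega(\sqrt n)$ nats, but for an ensemble that is only approximately innocent. We show that making it exactly innocent costs $O(\sqrt n)$ nats. Throughout this section, $\ell\triangleq\log(1/\beta)$. For a warden state $\tau$ with one-letter marginals $\tau_i$, define
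\[
\Delta(\tau)\triangleq\sum_{i=1}^n\|\tau_i-\rho_0\|_1.
\]

\subsection{Lipschitz Observables}
Call a Hermitian operator $O$ on $n$ sites \emph{$b$-Lipschitz} if, for each $i$, there is a Hermitian $O_i$ that acts as the identity on site $i$ and satisfies $\|O-O_i\|_\infty\le b$. Up to a factor of two, this is the notion of \cite{DMTL21}. The next lemma adapts arguments from \cite{PW16,DMTL21}.

\begin{lemma}\label{lem:lip}
\begin{enumerate}
\item In every product state, a $b$-Lipschitz observable has variance at most $4nb^2$, and it differs from its mean by at most $2nb$ in norm.
\item For every distribution of $X^n$, the logarithm of the output state at $B^n$, or at $E^n$, is $\ell$-Lipschitz.
\item Let $X^n$ and $\tilde X^n$ be jointly distributed, with output states $\nu$ and $\tilde\nu$ at the same terminal, and let $\bar d\triangleq\bbE d_H(X^n,\tilde X^n)$. Then $|H(\nu)-H(\tilde\nu)|\le2\ell\bar d$. At the warden, also $|\bbD(\nu\|\gamma)-\bbD(\tilde\nu\|\gamma)|\le4\ell\bar d$.
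\end{enumerate}
\end{lemma}
\begin{proof}
1) For a product state $\psi=\bigotimes_i\psi_i$, let $\mathcal E_i(O)\triangleq\Tr_i[\psi_iO]\otimes\bbI_i$. These maps commute and do not increase the operator norm. Put $D_i\triangleq\mathcal E_{i+1}\cdots\mathcal E_n(O-\mathcal E_iO)$. Then $O-\Tr[\psi O]\bbI=\sum_iD_i$, and $\|D_i\|_\infty\le2b$ because $\mathcal E_iO_i=O_i$. For $i'<i$, the operator $D_{i'}$ acts as the identity on site $i$ and $\mathcal E_iD_i=0$, so $\Tr[\psi D_{i'}D_i]=0$. Both bounds follow.

2) By \eqref{eq:fullrank}, an output state $\nu$ satisfies $\beta\Tr_i[\nu]\otimes\bbI_i\preceq\nu\preceq\Tr_i[\nu]\otimes\bbI_i$. The logarithm is operator monotone, so we may take $O_i=\log\Tr_i[\nu]\otimes\bbI_i$.

3) Changing one input letter changes the mean of an $\ell$-Lipschitz observable by at most $2\ell$. Hence $H(\tilde\nu)\le-\Tr[\tilde\nu\log\nu]\le H(\nu)+2\ell\bar d$, and the same holds with the roles exchanged. The last claim follows because $\log\gamma$ is also $\ell$-Lipschitz.
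\end{proof}

\subsection{Expurgation}
A $\delta$-covert code may have $\bbD(\tau\|\gamma)$ of order $\delta n$. Removing a small part of the input distribution reduces this to $O(\sqrt n)$.

\begin{lemma}\label{lem:exp}
Let a distribution $P$ on $\calX^n$ induce a warden state $\tau$ with $\|\tau-\gamma\|_1\le1/50$. Then there is a distribution $P'\le P/0.95$ whose warden state $\tau'$ satisfies
\[
\Delta(\tau')\le40\sqrt n,\qquad\bbD(\tau'\|\gamma)\le80\ell\sqrt n.
\]
\end{lemma}
\begin{proof}
Let $O$ be $1$-Lipschitz with $\Tr[\gamma O]=0$. Call $x^n$ bad if $\Tr[\rho_{E^n|x^n}O]>40\sqrt n$. By Lemma~\ref{lem:lip} and Chebyshev's inequality, the event $\{O>20\sqrt n\}$ has probability at most $0.01$ under $\gamma$, and at least $0.99$ given any bad $x^n$. Hence $0.99P(\text{bad})\le0.01+0.01$, so $P(\text{bad})\le0.05$. Conditioning on the complement gives a distribution $P'\le P/0.95$ with $\Tr[\tau'O]\le40\sqrt n$.

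The distributions $P'\le P/0.95$ form a compact convex set, as do the observables $O$ above, and $\Tr[\tau'O]$ is bilinear. By the minimax theorem, a single $P'$ satisfies
\[
\Tr[(\tau'-\gamma)O]\le40\sqrt n\quad\text{for every $1$-Lipschitz $O$.}
\]
Taking $O$ to be the sum of the one-site operators $\operatorname{sign}(\tau_i'-\rho_0)$ bounds $\Delta(\tau')$. Taking $O=(\log\tau'-\log\gamma)/(2\ell)$ bounds $\bbD(\tau'\|\gamma)+\bbD(\gamma\|\tau')$.
\end{proof}

\subsection{Making an Ensemble Innocent}
\begin{lemma}\label{lem:exact}
There is a constant $c_1$, depending only on the channel and $\rho_0$, with the following property. For every ensemble $(U,X^n)$ with warden state $\tau$, there are innocent ensembles $(\tilde U,\tilde X^{nN})$ such that, as $N\to\infty$,
\begin{subequations}\label{eq:exact}
\begin{align}
\tfrac1NI(\tilde U;B^{nN})&\ge I(U;B^n)-c_1\Delta(\tau)-o(1),\\
\tfrac1NI(\tilde U;E^{nN})&\le I(U;E^n)+\bbD(\tau\|\gamma)+c_1\Delta(\tau)+o(1).
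\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The distributions on $\calX$ that induce $\rho_0$ form a nonempty polytope. By Hoffman's theorem \cite{Hoffman}, the distance from a point to the solution set of a feasible linear system is at most a constant times the violation of the system. So, if $P_i$ is the law of $X_i$, there is a distribution $\tilde P_i$ that induces $\rho_0$ and satisfies $\|P_i-\tilde P_i\|_1\le c_0\|\tau_i-\rho_0\|_1$, where $c_0$ depends only on the channel and $\rho_0$.

Take $N$ independent copies of $(U,X^n)$, and let $\mathbf X_i\in\calX^N$ collect their $i$th letters. Draw $\tilde{\mathbf X}_i\sim\tilde P_i^{\otimes N}$ for $i\in[n]$, independently of each other and of these copies. For each $i$, choose a permutation $\Pi_i$ of $[N]$ uniformly among those that minimize $d_H(\Pi_i\mathbf X_i,\tilde{\mathbf X}_i)$. The minimum is $N/2$ times the $\ell_1$ distance between the two empirical distributions. Therefore
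\begin{align}
\bar d\triangleq\sum_{i=1}^n\bbE d_H(\Pi_i\mathbf X_i,\tilde{\mathbf X}_i)\le\frac N2c_0\Delta(\tau)+n\sqrt{|\calX|N}.\label{eq:dbar}
\end{align}
Applying a fixed permutation to $\tilde{\mathbf X}_i$ preserves its law and composes every minimizer with that permutation. Hence $\Pi\triangleq(\Pi_1,\dots,\Pi_n)$ is uniform and independent of the $N$ copies of $(U,X^n)$.

Let $\tilde U\triangleq(U^N,\Pi)$, and let the channel input be $(\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_n)$. Its letters are independent and each induces $\rho_0$, so this ensemble is innocent. Given $\Pi$, the input $(\Pi_1\mathbf X_1,\dots,\Pi_n\mathbf X_n)$ consists of $N$ independent copies of the original ensemble, rearranged. Compare the two inputs by Lemma~\ref{lem:lip}, conditionally on $\Pi$ and conditionally on $\tilde U$. This gives
\begin{align*}
I(\tilde U;B^{nN})&\ge H(B^{nN}|\Pi)-H(B^{nN}|\tilde U)\ge NI(U;B^n)-4\ell\bar d,\\
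I(\tilde U;E^{nN})&=\bbE\,\bbD\big(\rho_{E^{nN}|\tilde U}\,\big\|\,\gamma^{\otimes N}\big)\le N\,\bbE\,\bbD\big(\rho_{E^n|U}\,\big\|\,\gamma\big)+4\ell\bar d.
\end{align*}
Since $\bbE\,\bbD(\rho_{E^n|U}\|\gamma)=I(U;E^n)+\bbD(\tau\|\gamma)$, the lemma follows from \eqref{eq:dbar} with $c_1=2\ell c_0$.
\end{proof}

\subsection{Achievability}
Take an ensemble in \eqref{eq:Cstrict}, and generate codewords i.i.d.\ from the law of $U$ over many blocks of length $n$. By the packing and covering lemmas \cite{Wilde}, the expected error probability vanishes at any rate per block below $I(U;B^n)$. The expected trace distance of the warden's state from the innocent state vanishes at any rate above $I(U;E^n)$. A rate between the two gives keyless covert codes, and other blocklengths are handled by padding with innocent inputs. Thus $C_>$ is achievable.

Now divide the codebook into subcodes whose rate is slightly above $I(U;E^n)$. The covering lemma applies to each subcode, so the index of the subcode is an $o(1)$-secret. Hence $C_>>0$ implies a positive secret rate. In the other direction, covert codes with a positive secret rate have a positive rate, which implies $C_>>0$ by the converse below.

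\subsection{Converse}
Consider codes of rate $R>0$ with $\epsilon_n,\delta_n\to0$ and $k_0=O(\sqrt n)$.

\textit{Step 1: the set in \eqref{eq:Cstrict} is nonempty.} By \eqref{eq:fullrank}, the channel is $\beta$-noisy. By Corollary~\ref{cor:asym}, we may assume that the codes carry $o(1)$-secrets $S$ of $\log L=\omega(\sqrt n)$ nats. Apply Lemma~\ref{lem:exp} to the law of $X^n$, keeping the conditional law of $(S,K)$ given $X^n$. The joint law changes by at most $0.1$ in $\ell_1$ distance, and the error probability grows by a factor of at most $1/0.95$. So \eqref{eq:adv} applies to the new law with $\epsilon'=o(1)$ and $\mu=0.1+o(1)$. For $U\triangleq(S,K)$ and large $n$,
\begin{align}
I(U;B^n)-I(U;E^n)-\bbD(\tau'\|\gamma)-2c_1\Delta(\tau')
&\overset{(a)}\ge\tfrac12\log L-k_0-80(\ell+c_1)\sqrt n\overset{(b)}>0,
\end{align}
where
\begin{itemize}
\item[$(a)$] follows from \eqref{eq:adv}, the bound $I(K;E^n)\le k_0$, and Lemma~\ref{lem:exp};
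\item[$(b)$] follows since $\log L=\omega(\sqrt n)$ and $k_0=O(\sqrt n)$.
\end{itemize}
Fix such an $n$. For large $N$, Lemma~\ref{lem:exact} gives an innocent ensemble, on $n_0=nN$ letters, with $a_0\triangleq I(\tilde U;B^{n_0})-I(\tilde U;E^{n_0})>0$.

\textit{Step 2: nearly feasible ensembles of rate $R$.} This step needs only $k_0=o(n)$. Return to the original codes and let $U\triangleq(M_1,K)$. Fano's inequality gives $k_1=O(n)$ and $I(U;B^n)\ge k_1-o(n)$, while $I(U;E^n)\le k_1+k_0$. Also $\Delta(\tau)\le n\delta_n$. The spectra of $\log\tau$ and $\log\gamma$ lie in $[-n\ell,0]$, so
\[
\bbD(\tau\|\gamma)\le\Tr[(\tau-\gamma)(\log\tau-\log\gamma)]\le n\ell\delta_n.
\]
By Lemma~\ref{lem:exact}, for every $z>0$ there is an innocent ensemble, on some number $m$ of letters, with
\begin{align}
I(\tilde U;B^m)\ge m(R-z),\qquad I(\tilde U;B^m)-I(\tilde U;E^m)\ge-mz.\label{eq:near}
\end{align}

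\textit{Step 3.} Concatenate $r$ independent copies of the ensemble in \eqref{eq:near} with $\lfloor rmz/a_0\rfloor+1$ independent copies of the ensemble from Step~1. The result is innocent and has a strict advantage. Letting $r\to\infty$ gives $C_>\ge(R-z)/(1+zn_0/a_0)$. Letting $z\to0$ gives $R\le C_>$.

\section{Proof of Theorem~\ref{thm:dmc}}\label{sec:dmc}
\subsection{Reduction to a Single Letter}
Let $(U,X^n)$ be innocent, so that $Z^n$ is i.i.d. Define $G_i\triangleq(Y^{i-1},Z_{i+1}^n)$ and $V_i\triangleq(U,G_i)$. Then $V_i-X_i-(Y_i,Z_i)$ is a Markov chain and $I(U;Y^n)\le\sum_iI(V_i;Y_i)$. Moreover,
\begin{align}
I(U;Y^n)-I(U;Z^n)&\overset{(a)}=\sum_i\big[I(U;Y_i|G_i)-I(U;Z_i|G_i)\big]\nonumber\\
&\overset{(b)}=\sum_i\big[I(V_i;Y_i)-I(V_i;Z_i)+I(Z_{i+1}^n;Z_i)-I(Y^{i-1};Y_i)\big]\nonumber\\
&\overset{(c)}\le\sum_i\big[I(V_i;Y_i)-I(V_i;Z_i)\big],
\end{align}
where
\begin{itemize}
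\item[$(a)$] follows from the Csisz\'ar sum identity $\sum_iI(Z_{i+1}^n;Y_i|Y^{i-1})=\sum_iI(Y^{i-1};Z_i|Z_{i+1}^n)$ \cite{EGK}, used with and without conditioning on $U$;
\item[$(b)$] follows from the chain rule and the same identity;
\item[$(c)$] follows since $Z^n$ is i.i.d.
\end{itemize}
Let $\Theta$ be uniform on $[n]$ and independent of the other variables. Put $V\triangleq(V_\Theta,\Theta)$ and $(X,Y,Z)\triangleq(X_\Theta,Y_\Theta,Z_\Theta)$. Then $P_Z=Q_0$ and $Z$ is independent of $\Theta$. Hence
\begin{align}
I(V;Y)\ge\tfrac1nI(U;Y^n),\qquad I(V;Y)-I(V;Z)\ge\tfrac1n\big[I(U;Y^n)-I(U;Z^n)\big].\label{eq:single}
\end{align}
By the support lemma \cite{EGK}, $|\calX|+1$ values of $V$ suffice to preserve $P_X$, $H(Y|V)$, and $H(Z|V)$. Thus \eqref{eq:Cstrict} equals \eqref{eq:dmc1}. For $k_0=o(n)$, apply \eqref{eq:single} to \eqref{eq:near} and let $z\to0$. By compactness, every achievable rate is at most \eqref{eq:dmc2}.

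\subsection{Achievability with a Key}
Fix $P_{VX}$. Draw $e^{k_1+k_0}$ codewords i.i.d.\ from $P_V^{\otimes n}$, index them by $(M_1,K)$, and pass the selected one through $P_{X|V}^{\otimes n}$. Let $\imath_Y\triangleq\sum_i\log\frac{P_{Y|V}(Y_i|V_i)}{P_Y(Y_i)}$ for i.i.d.\ letters $(V_i,Y_i,Z_i)$, and define $\imath_Z$ in the same way. For every $s>0$, threshold decoding and the one-shot soft-covering bound \cite{Cuff13} give
\begin{subequations}\label{eq:oneshot}
\begin{align}
\bbE P_e&\le\bbP\{\imath_Y\le k_1+s\}+e^{-s},\\
\bbE\|\tau-P_Z^{\otimes n}\|_1&\le2\bbP\{\imath_Z>k_1+k_0-s\}+e^{-s/2}.
\end{align}
\end{subequations}
If \eqref{eq:dmc2} is positive, take a maximizer, $s=k_0/4$, and $k_1=nI(V;Y)-2s$, up to rounding. The summands of $\imath_Y$ and $\imath_Z$ are bounded. By Hoeffding's inequality, both right sides are $O(e^{-c_2s^2/n}+e^{-s/2})$ for some $c_2>0$. They vanish when $k_0=\omega(\sqrt n)$, and the rate tends to $I(V;Y)$ when $k_0=o(n)$. This proves \eqref{eq:dmc2}.

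The same estimate applies to identical binary symmetric channels of positive capacity with a uniform innocent input, which have zero private capacity. There, $k_0=O(\sqrt{n\log(1/\epsilon)})$ suffices for $\delta=\epsilon$ at half the Shannon capacity, as long as $\log(1/\epsilon)/n$ is below a small constant. Hence the order of \eqref{eq:keybound} is optimal at positive rates.

\section{Proof of Proposition~\ref{prop:mac}}\label{sec:mac}
The example uses a first-order cancellation between two transmitters. Arumugam and Bloch \cite{AB19} observed that such a cancellation can beat the square root law.

Transmitter~1 sends two bits $(x,a_1)$ and Transmitter~2 sends one bit $a_2$. The innocent input has $x$ uniform and $a_1=a_2=0$. The receiver observes $Y=(Y_0,Y_1)$ and the warden observes $Z=(Z_0,Z_1,Z_2)$. These five bits are independent given the inputs. The bits $Y_0$ and $Z_0$ are copies of $x$, and $Y_1$ is a copy of $a_1$, each flipped with probability $1/4$. Finally,
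\[
\bbP\{Z_1=1\}=\frac12+\frac{a_1-a_2}{10},\qquad\bbP\{Z_2=1\}=\frac12+\frac{a_1a_2}{10}.
\]

\textit{Positive covert rate.} Let $x$ be uniform, and let $a_1$ and $a_2$ be Bernoulli with parameter $r=n^{-1/3}$, all independent. Transmitter~2 sends i.i.d.\ noise and no message. Since $(a_1-a_2)a_1a_2=0$, the bits of $Z$ are independent, with $Z_0,Z_1$ uniform and $\bbP\{Z_2=1\}=\frac12+\frac{r^2}{10}$. Hence $\bbD(P_Z^{\otimes n}\|Q_0^{\otimes n})\le nr^4/25\to0$. For $V=(x,a_1)$,
\[
I(V;Y)-I(V;Z)=r\left[\bbD\big(\tfrac34\big\|\tfrac14\big)-\bbD\big(\tfrac35\big\|\tfrac12\big)\right]+O(r^2)\ge\frac r2
\]
for large $n$, where the divergences are between Bernoulli laws. Apply \eqref{eq:oneshot} with
\[
k_0=0,\qquad k_1=\tfrac n2\big[I(V;Y)+I(V;Z)\big],\qquad s=\tfrac n4\big[I(V;Y)-I(V;Z)\big].
\]
Since $s\ge n^{2/3}/8$ and the summands are bounded uniformly in $n$, both bounds vanish. By Pinsker's inequality and the triangle inequality, the codes are covert. Their rate tends to $I(x;Y_0)>0$.

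\textit{No secret rate.} In a keyless code, the inputs $a_{1,i}$ and $a_{2,i}$ at time $i$ are independent. Let $r_{1,i}$ and $r_{2,i}$ be their means. If the code is $\delta$-covert, then $|r_{1,i}-r_{2,i}|\le5\delta$ and $r_{1,i}r_{2,i}\le5\delta$, so $r_{1,i}\le5\delta+\sqrt{5\delta}$. For every label $U$ of the inputs,
\begin{align}
I(U;Y^n)\le I(U;Y_0^n)+H(a_1^n)=I(U;Z_0^n)+H(a_1^n)\le I(U;Z^n)+\sum_{i=1}^nH(a_{1,i}).\label{eq:last}
\end{align}
The last sum is $o(n)$ when $\delta\to0$, so by \eqref{eq:adv} the secret rate is zero. When $\delta=0$ the sum vanishes, and \eqref{eq:last} becomes \eqref{eq:zeroP}. This completes the proof.

\end{document}
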